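# Lagrangean Saddle-Points for Slater-Regular Concave Programs Without Appeal to Separation

Claude

*Autonomous unpublished manuscript*

**1.1** Hurwicz [5] proved that a maximum of a concave function under a concave constraint yields a non-negative saddle-point of the Lagrangean, provided that some point satisfies the constraint strictly. His functions are continuous, and his constraint takes values in a normed space ordered by a convex cone with interior points. The finite-dimensional case is due to Slater [11].

Hurwicz first constructs a bounded family of multipliers, one for each point of the domain. He then obtains a common multiplier by means of regular convexity and weak\* compactness. We give a proof of his theorem whose only tools are Zorn's lemma and the least upper bound property of the reals.

**1.2** The shorter proofs known to us take the multiplier from a prior existence theorem for linear functionals. The standard one separates two convex sets in a product space and shows that the separating hyperplane is not vertical; see Hurwicz and Uzawa [6] and Luenberger [7, Ch. 8]. Others use the Hahn–Banach theorem or one of its sandwich and Mazur–Orlicz refinements; see Zowe [13], Simons [10] and, for constraints with values in $\ell^\infty$, Montiel López and Ruiz Galán [8].

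Basu, Martin and Ryan [2, Theorem 5.2] avoid separation by extending Fourier–Motzkin elimination. Their result concerns finitely many constraints in a Euclidean space.

**1.3** Our proof rests on one observation. Let $f$ be the objective, normalized to have constrained maximum zero, and let $g$ be the constraint function. For a linear functional $\lambda$ on a subspace $M$ of the constraint space, consider the condition

$$f(x)+\lambda(z)\le 0\quad\text{whenever } z\in M \text{ and } z\le g(x).$$

When $M=\{0\}$, this is the maximality hypothesis. When $M$ is the whole space, it is the conclusion: three substitutions give non-negativity, continuity and the saddle-point inequalities. Strict feasibility allows $M$ to be enlarged by one dimension at a time. No auxiliary sublinear functional is needed, and no degenerate multiplier has to be excluded.

**1.4** Enlarging the domain of a functional one dimension at a time is the classical method of Helly [4], Hahn [3] and Banach [1]. The closest earlier work is the theory of extensions dominated by convex multifunctions, treated by Zălinescu [12], in which the Lemma of 3.2 is a special case. We use none of that theory. What we offer is the direct application of the classical method to the program itself, with maximality as the initial step. Section 4 compares the result with the earlier proofs.\*

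> \* The proof does not need the continuity of $f$ and $g$, a topology on their domain, or a norm on the constraint space, so we omit these assumptions. This generality is already known; cf. [6].

---

**2.** All linear spaces are real. A convex cone $P$ is a non-empty set closed under addition and under multiplication by non-negative scalars. It need not be closed or pointed. We write $z'\le z''$ for $z''-z'\in P$, and $z^*\ge0$ when the functional $z^*$ is non-negative on $P$.

**Theorem.** Assume the following.

(A) $X$ is a convex subset of a linear space.

(B) $Z$ is a topological linear space, ordered by a convex cone $P$.

(C) $f:X\to\mathbb R$ and $g:X\to Z$ are concave.\*

(D) There is a point $x_*\in X$ with $g(x_*)\in\operatorname{Int}P$.

Let $x_0\in X$ satisfy $g(x_0)\ge0$, and suppose that

$$f(x)\le f(x_0)\quad\text{for all } x\in X \text{ with } g(x)\ge0. \tag{1}$$

Put $\phi(x,z^*)=f(x)+z^*[g(x)]$. Then there is a continuous linear functional $z_0^*\ge0$ on $Z$ such that

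$$\phi(x,z_0^*)\le\phi(x_0,z_0^*)\le\phi(x_0,z^*) \tag{2}$$

for all $x\in X$ and all continuous linear functionals $z^*\ge0$.

The hypotheses of the theorem in [5, §2] imply these, and the conclusion is the same.

> \* For $g$ this means that $\theta g(x')+(1-\theta)g(x'')\le g(\theta x'+(1-\theta)x'')$ for $x',x''\in X$ and $0<\theta<1$.

---

**3. Proof of the theorem.**

**3.1** Subtracting a constant from $f$ affects neither (1) nor (2), so we take $f(x_0)=0$. Call a linear functional $\lambda$ on a linear subspace $M\subseteq Z$ a *partial multiplier* if

$$f(x)+\lambda(z)\le0\quad\text{whenever } x\in X,\ z\in M,\ z\le g(x). \tag{3}$$

No continuity is required of $\lambda$.

**3.2 Lemma.** Under the hypotheses of the theorem, with $f(x_0)=0$, there is a partial multiplier defined on all of $Z$.

*Proof.*

a. By (1), the zero functional on $\{0\}$ is a partial multiplier. Order the partial multipliers by extension. The union of a non-empty chain is again a partial multiplier, since each instance of (3) involves a single $z$. By Zorn's lemma there is a maximal one, $\lambda$, with domain $M$. Suppose that some $e\in Z$ lies outside $M$.

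b. Let $D$ be the set of points $(t,r)\in\mathbb R^2$ for which there are $x\in X$ and $z\in M$ with

$$z+te\le g(x),\qquad r\le f(x)+\lambda(z).$$

By (C), both inequalities are preserved under convex combinations of the quadruples $(t,r,x,z)$. Hence $D$ is convex. By (3),

$$(0,r)\in D\quad\text{implies}\quad r\le0. \tag{4}$$

By (D), $te\le g(x_*)$ when $|t|$ is small. Taking $x=x_*$ and $z=0$, we see that $D$ has points with $t>0$ and points with $t<0$.

c. Let $(-s,q)$ and $(t,r)$ belong to $D$, with $s,t>0$. The segment joining them contains the point $\bigl(0,\frac{tq+sr}{s+t}\bigr)$, so (4) gives

$$q/s\le-r/t.$$

Points of both kinds exist. Therefore the supremum $c$ of all the numbers $q/s$ is finite, and $q/s\le c\le-r/t$ for all such points. Together with (4), this says that

$$r+ct\le0\quad\text{for every }(t,r)\in D. \tag{5}$$

d. Extend $\lambda$ to $M\oplus\mathbb Re$ by $\lambda'(z+te)=\lambda(z)+ct$. If $z+te\le g(x)$, then $(t,\,f(x)+\lambda(z))\in D$, and (5) gives $f(x)+\lambda'(z+te)\le0$. Thus $\lambda'$ is a partial multiplier, contrary to the maximality of $\lambda$. Hence $M=Z$. ∎

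**3.3** Let $z_0^*$ be the functional given by the Lemma. We make three substitutions in (3).

a. *Put $x=x_0$.* Then $z_0^*(z)\le0$ whenever $z\le g(x_0)$. This applies to every $z\in-P$, so $z_0^*\ge0$. It also applies to $z=g(x_0)$, which lies in $P$, so $z_0^*[g(x_0)]=0$.

b. *Put $x=x_*$.* Then $z_0^*\le-f(x_*)$ on the set $U=g(x_*)-P$, which is a neighborhood of $0$ by (D). Hence $|z_0^*|$ is bounded on the neighborhood $U\cap(-U)$, and $z_0^*$ is continuous.

c. *Put $z=g(x)$.* Then $\phi(x,z_0^*)\le0$ for every $x\in X$. Using a., we obtain for every $z^*\ge0$

$$\phi(x,z_0^*)\le0=\phi(x_0,z_0^*)\le z^*[g(x_0)]=\phi(x_0,z^*).$$

This is (2), and the theorem is proved. ∎

---

**4.1** In comparing proofs, it matters whether an appeal to the Hahn–Banach theorem, or to separation, is counted as work. The following proposition shows that such an appeal supplies a result which the saddle-point theorem itself gives back in a few lines. Equivalences of this kind are known; see Nehse [9].

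**Proposition.** The theorem, even under the hypotheses of [5], implies the following statement without further use of the axiom of choice. If $L$ is a subspace of a normed space $E$, and $u$ is a linear functional on $L$ with $|u(v)|\le\|v\|$, then $u$ has a linear extension to $E$ obeying the same bound.

*Proof.* Take $Z=\mathbb R\times E$ and $X=\mathbb R\times L$, both with the norm $|t|+\|v\|$. Put

$$P=\{(t,v):\|v\|\le t\},\qquad f(t,v)=u(v)-t,\qquad g(t,v)=(t,v).$$

The functions $f$ and $g$ are linear and continuous, $g(1,0)$ is interior to $P$, and $x_0=0$ satisfies (1). Write the resulting multiplier as $z_0^*(t,v)=\alpha t-w(v)$, with $w$ linear on $E$. The left inequality of (2) reads

$$(\alpha-1)t+u(v)-w(v)\le0\quad\text{for all } t\in\mathbb R,\ v\in L.$$

Hence $\alpha=1$ and $w=u$ on $L$. Non-negativity of $z_0^*$ at the points $(\|v\|,\pm v)$ gives $|w(v)|\le\|v\|$ for all $v\in E$. ∎

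Thus every complete proof of Hurwicz's theorem also proves the Hahn–Banach theorem for normed spaces. We therefore compare proofs together with the existence theorems they invoke.

**4.2** Keep the normalization $f(x_0)=0$. The two shortest earlier routes run as follows.

a. *By a sublinear functional.* The most economical version we know introduces

$$p(z)=\inf\{-tf(x):\ t\ge0,\ x\in X,\ z\le tg(x)\}.$$

One verifies that $p$ is finite, positively homogeneous and subadditive. The Hahn–Banach theorem gives a linear $\lambda\le p$, and one finishes as in 3.3. The classical proof of that theorem consists of a maximality argument and a one-dimensional extension, just as 3.2 does. Our proof keeps these two steps and removes $p$ with its three verifications.

b. *By separation.* The usual derivation begins with the same maximality and extension arguments. It then constructs the gauge of a convex set and deduces the separation theorem. One applies that theorem to two convex sets in $\mathbb R\times Z$, after checking convexity, interior points and disjointness, and determines the signs of the separating pair $(y^*,z^*)$. Finally, one excludes $y^*=0$ by showing that a non-zero $z^*\ge0$ is positive on $\operatorname{Int}P$, and divides by $y^*$. Our proof needs no gauge and no separation theorem, and the coefficient of $f$ equals $1$ throughout.

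If their existence theorems are granted free of charge, these routes occupy about as much space as section 3. The saving is that section 3 has no such theorem behind it. Its whole existence argument has the size of the classical proof of the Hahn–Banach theorem, which both routes presuppose before they begin.
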